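# Stacking Accelerates the Stagewise Training of Nonlinear Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking grows a residual network one block at a time, starting each new block from a copy of the one below it. Agarwal, Awasthi, Kale and Zhao proposed that this acts like Nesterov's momentum. They proved acceleration for linear networks near the optimum and left nonlinear networks open. We prove that stacking accelerates nonlinear networks, at any width and without a warm start, when each new block is trained by early-stopped gradient descent on all of its parameters. For smooth blocks and a smooth, strongly convex loss, a weak learning condition that gives excess loss $O(1/T)$ after $T$ zero-initialized stages gives $O(1/T^2)$ with stacking. If a Polyak–Łojasiewicz inequality with condition number $\kappa$ also holds, the number of stages falls from order $\kappa\log(1/\varepsilon)$ to order $\sqrt\kappa\log(1/\varepsilon)$. Both bounds for zero initialization are tight. For blocks that are linear in their output weights, a boosting-type condition gives an optimal $O(1/T^2)$ rate for convex losses, even with discontinuous features.

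## 1 Introduction

Growing a network layer by layer was one of the first successful ways to train deep models [BLPL06]. The idea has returned as a way to lower the cost of training transformers. Its modern form is *stacking* [G+19, R+23], in which the new layers of each stage start as copies of layers that have already been trained.

Agarwal, Awasthi, Kale and Zhao [AAKZ24] suggested a reason why copying helps. If the network after $t$ stages is $F_t=(I+f_t)\circ F_{t-1}$, then appending a scaled copy of the top block gives $F_t+\beta f_t\circ F_t$. Nesterov's method [Nes83] would extrapolate to the similar point $F_t+\beta f_t\circ F_{t-1}$. They turned this resemblance into a theorem for deep *linear* networks, modeling each stage as one gradient step on the end-to-end map. The theorem needs a start close to the optimum, or else a warm-up of $\tilde O(\kappa)$ unaccelerated stages. They conjectured that general residual networks are accelerated too, and expected that a proof would need further assumptions.

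Some assumption is needed just for greedy training to converge, since a new block must be able to reduce the loss. We show that for smooth blocks, a standard weak learning assumption of this kind already implies acceleration. Our contributions are the following.

1. We analyze the gradient steps actually taken in a stage. Any $k$ stable steps of size $\eta$ obey a proximal inequality with parameter $\lambda=1/(k\eta)$ (Lemma 2.1). This takes the place of the modeling assumption in [AAKZ24].

2. Our main result, Theorem 3.2, gives global accelerated rates for general smooth blocks. A block may be a multilayer perceptron, a pre-normalized transformer layer, or a group of such layers. The number of stages needed for excess loss $\varepsilon$ is as follows, where $\chi$ is an explicit measure of nonlinearity.

   | Condition | Zero initialization | Stacking |
   |---|---|---|
   | Weak learning with constant $R$ | $O(\lambda R^2/\varepsilon)$ | $O\big((1+\chi)\sqrt{\lambda R^2/\varepsilon}\big)$ |
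   | Polyak–Łojasiewicz as well | $O(\kappa\log\frac1\varepsilon)$ | $O\big(\sqrt\kappa\,(\chi+\log\frac1\varepsilon)\big)$ |

3. For blocks that are linear in their output weights, we prove an $O(1/T^2)$ bound that needs neither strong convexity nor continuous features (Theorem 4.1). A version of it covers unscaled copying, $\beta=1$, with logarithmically many resets.

4. We verify the assumptions in two nonlinear models. We also prove that the rates for zero initialization are tight, that the rate in Theorem 4.1 is optimal, and that copying can be useless without any regularity (Section 5).

### 1.1 Related work

The closest work is [AAKZ24], from which we take the question and the scaling of the copy by $\beta$. Bu [Bu25] analyzes depth expansion for losses that are convex and Lipschitz in the network parameters. Reddi et al. [R+23] explain stacking by assuming that trained blocks are few-shot learners. Kapl et al. [K+26] relate grown models to looped models experimentally, and our examples give one formal link between the two.

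Greedy residual networks have been analyzed under weak learning conditions, without copying, in [HALS18, NS18]. Boosting with features that depend on the current prediction is studied in [H+26]. Additive boosting was accelerated in [L+20].

A copied block resembles the momentum variable of a Lie group optimizer, for which Kong and Tao [KT24] prove local acceleration. For general smooth functions, the Polyak–Łojasiewicz inequality allows local acceleration [KW24] but not global acceleration [YFL23]. The extra structure we use is that a block sees the earlier layers only through their output. This plays a role similar to that of the tangential cone condition in inverse problems [HNS95].

Several tools come from elsewhere. Lemma 2.1 adapts the standard three-point inequality for gradient steps [BT09]. Using an energy to show that momentum either makes progress or stays localized follows [JNJ18], and measuring stationarity at a proximal point follows [DD19]. Section 4 uses the usual Nesterov schedule [SBC16] and the minimax view of weak learning [FS96].

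## 2 Stagewise training as a sequence of proximal steps

**Preliminaries.** Let $\mathcal L_2$ be the Hilbert space of functions from inputs to $\mathbb R^d$ that are square integrable under the data distribution, which may be empirical. Fix an embedding $F_0\in\mathcal L_2$ and a subspace $S\subseteq\mathbb R^d$ into which blocks write. In [AAKZ24], $S=\mathbb R^d$. A smaller $S$ lets the residual stream carry the input next to the prediction.

Let $\mathcal A$ be the affine space of all $F\in\mathcal L_2$ such that $F-F_0$ takes values in $S$. The loss $\ell:\mathcal A\to\mathbb R$ is convex and differentiable, with finite infimum $\ell^*$. Write
$$\delta(F)=\ell(F)-\ell^*,\qquad \Delta=\delta(F_0)>0.$$

A *block* is a map $f_{\theta,\omega}:\mathbb R^d\to S$ with $f_{0,\omega}=0$ for all $\omega$. Its *output weights* $\theta$ lie in a Hilbert space $\mathcal H$. Its *inner weights* $\omega$ are kept in a closed convex subset $\mathcal W$ of another Hilbert space. In a transformer layer, $\theta$ consists of the output matrices of the attention and feedforward sublayers.

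We assume that $b(F,\theta,\omega):=f_{\theta,\omega}\circ F\in\mathcal L_2$ is differentiable in $(\theta,\omega)$, and we put
$$J(F,\omega)=\partial_\theta b(F,0,\omega).$$
A *network* is a function obtained from $F_0$ by finitely many updates $F\mapsto F+b(F,\theta,\omega)$.

**Greedy stagewise training.** Start with $\theta_0=0$ and any $\omega_0\in\mathcal W$. Stage $t=0,1,\dots$ initializes a new block at
$$(\theta_{t,0},\omega_{t,0})=(\beta_t\theta_t,\ \omega_t),\qquad \beta_t\in[0,1].$$
It then takes $k$ gradient steps of size $\eta$ on
$$\varphi_t(\theta,\omega)=\ell\big(F_t+b(F_t,\theta,\omega)\big),$$
projecting $\omega$ onto $\mathcal W$ after each step. Denote the iterates by $(\theta_{t,j},\omega_{t,j})$ and let $X_{t,j}=F_t+b(F_t,\theta_{t,j},\omega_{t,j})$. The stage returns $(\theta_{t+1},\omega_{t+1})=(\theta_{t,k},\omega_{t,k})$ and $F_{t+1}=X_{t,k}$.

This is *stacking*. The choice $\beta_t=0$, which starts the block at the zero function, is *zero initialization*. We abbreviate
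$$\lambda=\frac1{k\eta},\qquad \delta_t=\delta(F_t),\qquad K_t=\frac\lambda2\|\theta_t\|^2.$$

We study this procedure in place of the idealized functional update of [AAKZ24]. That update prescribes $f_t$ only on the range of $F_{t-1}$, while the copy is evaluated on the range of $F_t$. For nonlinear blocks it therefore need not determine the next network.

**Early stopping obeys a proximal inequality.** Define
$$J_{t,j}=\partial_\theta b(F_t,\theta_{t,j},\omega_{t,j}),\qquad r_{t,j}=X_{t,j}-F_t-J_{t,j}\theta_{t,j},\qquad g_{t,j}=J_{t,j}^*\nabla\ell(X_{t,j}).$$
Thus $\theta_{t,j+1}=\theta_{t,j}-\eta g_{t,j}$. Call a stage *stable* if each step achieves the usual sufficient decrease,
$$\ell(X_{t,j+1})\le\ell(X_{t,j})-\tfrac\eta2\|g_{t,j}\|^2.$$
The average loss of the linearized block with output weights $u$ is
$$\psi_t(u)=\frac1k\sum_{j=0}^{k-1}\ell(F_t+J_{t,j}u+r_{t,j}).$$

**Lemma 2.1.** *In a stable stage, for every $u\in\mathcal H$ and $j<k$,*
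$$\tfrac\lambda2\|\theta_{t,j+1}-u\|^2\le\tfrac\lambda2\|\theta_{t,j}-u\|^2+\tfrac1k\big(\ell(F_t+J_{t,j}u+r_{t,j})-\ell(F_{t+1})\big).\tag{1}$$
*Consequently,*
$$\ell(F_{t+1})+\tfrac\lambda2\|\theta_{t+1}-u\|^2\le\psi_t(u)+\tfrac\lambda2\|\beta_t\theta_t-u\|^2.\tag{2}$$

*Proof.* Expanding the square gives
$$\tfrac1{2\eta}\big(\|\theta_{t,j+1}-u\|^2-\|\theta_{t,j}-u\|^2\big)=\langle g_{t,j},u-\theta_{t,j}\rangle+\tfrac\eta2\|g_{t,j}\|^2.$$
By convexity of $\ell$, the first term on the right is at most $\ell(F_t+J_{t,j}u+r_{t,j})-\ell(X_{t,j})$. By stability, the second is at most $\ell(X_{t,j})-\ell(F_{t+1})$. Dividing by $k$ gives (1), and summing over $j$ gives (2). ∎

## 3 Accelerated convergence of nonlinear networks by stacking

**Setup.** Throughout this section we assume the following.

**Assumption 3.1.** The loss is $L$-smooth and $\mu$-strongly convex on $\mathcal A$. On the set where $\delta(F)\le\Delta$, $\|\theta\|\le1$ and $\omega\in\mathcal W$:

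- the derivative of $b$ in $(\theta,\omega)$ has operator norm at most $B$ and is $\Lambda$-Lipschitz in $(\theta,\omega)$;
- $\partial_\theta b$ is $\Lambda$-Lipschitz in $F$.

Convexity here refers to the network's output, so the square loss has $L=\mu=1$. The conditions on $b$ hold whenever $f_{\theta,\omega}(h)$ has bounded first and second derivatives in $(\theta,\omega,h)$ for these weights. If $\mathcal W$ is compact, this includes any finite sequence of smooth attention or feedforward sublayers, each preceded by a normalization such as $N(h)=h/\sqrt{1+\|h\|^2}$.

Put
$$\Gamma=\Lambda\sqrt{\frac L\lambda\Big(\frac1\mu+\frac1\lambda\Big)},\qquad\zeta=\frac1{250}.$$
We stop each stage early enough that
$$\lambda\ge2LB^2,\qquad\lambda\ge16\Delta,\qquad\Gamma\sqrt\Delta\le\zeta.\tag{3}$$
Whatever the initial gap $\Delta$, this holds once $k\eta$ is below a constant that depends only on $L,\mu,B,\Lambda,\Delta$.

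**Weak learning.** The *edge* of a fresh block on top of $G$ is the norm of its gradient,
$$\gamma(G,\omega)=\|J(G,\omega)^*\nabla\ell(G)\|.$$
Let $\mathcal N$ be the set of functions $G=F+J(F,\omega)u$, where $F$ is a network and $\delta(F),\delta(G)\le\Delta$. If blocks are linear in $\theta$, every such $G$ is itself a network. We consider two conditions, each required for all $G\in\mathcal N$ and $\omega\in\mathcal W$:
$$\gamma(G,\omega)\ge\delta(G)/R,\tag{WL}$$
$$\gamma(G,\omega)^2\ge\lambda\,\delta(G)/\kappa.\tag{PL}$$
These are the inequalities behind the classical $O(1/T)$ and $\exp(-\Omega(T/\kappa))$ rates of gradient descent. Neither says that a block which was useful at one depth is useful at the next.

**Accelerated convergence for stacking.** Our main result is the following.

**Theorem 3.2.** *Suppose Assumption 3.1 and (3) hold. In each case below there is an explicit schedule $(\beta_t)$, depending only on the constants above, such that for every $\varepsilon\in(0,\Delta/2]$ we have $\delta(F_T)\le\varepsilon$ for all $T\ge T(\varepsilon)$. Here $\chi=\Gamma R\sqrt\lambda=\Lambda R\sqrt{L/\mu+L/\lambda}$, and the hidden constants are absolute.*

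*(a) Under (WL),*
$$T(\varepsilon)=O\big((1+\chi)R\sqrt{\lambda/\varepsilon}\big).$$

*(b) Under (WL) and (PL),*
$$T(\varepsilon)=O\big(\sqrt\kappa\,(\chi+\log(\Delta/\varepsilon))\big).$$

*(c) Under (PL) alone,*
$$T(\varepsilon)=O\big(\sqrt\kappa\log(\Delta/\varepsilon)+\kappa\Gamma\sqrt\Delta\big).$$

The proof treats the output weights of the top block as a velocity, and $K_t$ as a kinetic energy. The next lemma says that $2\tau$ stacked stages lower the total energy about as much as $\tau^2$ zero-initialized stages would. It uses no weak learning condition.

**Lemma 3.3 (Progress over a window).** *Let $0<\varepsilon\le\Delta$, and let $\tau\ge1$ be an integer with $\tau\Gamma\sqrt\varepsilon\le\zeta$. Suppose that $\delta_{t_0}+K_{t_0}\le\varepsilon$ and that $\beta_t=1-1/\tau$ for $t_0\le t<t_1$. Then there is a constant $c\in[0.99,1]$ such that*
$$E_t=\delta_t+cK_t$$
*is nonincreasing for $t_0\le t\le t_1$. Moreover, let $t_0\le s\le t_1-2\tau$ and $D=(E_s-E_{s+2\tau})/c$. Then some $G\in\mathcal N$ and $\omega\in\mathcal W$ satisfy*
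$$\delta(G)\ge E_{s+2\tau}-58D,\qquad\gamma(G,\omega)^2\le\frac{60\lambda D}{\tau^2}.$$

We first deduce the theorem.

*Proof of Theorem 3.2.* Let $\varepsilon_i=2^{-i}\Delta$ for $i\ge0$. In cases (a), (b) and (c) respectively, set
$$\kappa_i=4\lambda R^2/\varepsilon_i,\qquad\kappa_i=\min\{\kappa,\,4\lambda R^2/\varepsilon_i\},\qquad\kappa_i=\kappa.$$
In each case, for $G\in\mathcal N$ and $\omega\in\mathcal W$,
$$\delta(G)\ge\varepsilon_i/4\quad\Longrightarrow\quad\gamma(G,\omega)^2\ge\frac{\lambda\varepsilon_i}{4\kappa_i}.\tag{4}$$
Since $\gamma(F_0,\omega)^2\le2LB^2\Delta\le\lambda\Delta$, condition (WL) forces $\lambda R^2\ge\Delta$ and (PL) forces $\kappa\ge1$. Hence $\kappa_i\ge1$.

**The schedule.** Define
$$\tau_i=\Big\lfloor\min\Big\{\sqrt{\kappa_i},\ \frac{\zeta}{\Gamma\sqrt{\varepsilon_i}}\Big\}\Big\rfloor,$$
which is at least $1$ by (3). Phase $i$ uses $\beta_t=1-1/\tau_i$ and consists of $\lceil128\kappa_i/\tau_i^2\rceil$ windows of $2\tau_i$ stages.

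**Each phase halves the bound on the energy.** We show by induction that $\delta_t+K_t\le\varepsilon_i$ when phase $i$ begins. This holds for $i=0$. Assume it for $i$, and suppose that $E_t>0.49\varepsilon_i$ when the phase ends.

Apply Lemma 3.3 to any window of the phase. If $58D\ge0.24\varepsilon_i$, then $D\ge\varepsilon_i/242$. Otherwise $\delta(G)\ge\varepsilon_i/4$, and (4) gives $D\ge\tau_i^2\varepsilon_i/(240\kappa_i)$. Since $\tau_i^2\le\kappa_i$, in both cases the window lowers $E_t$ by
$$cD\ge\frac{\tau_i^2\varepsilon_i}{250\kappa_i}.$$
The whole phase then lowers $E_t$ by at least $0.512\varepsilon_i$, a contradiction. So the phase ends with $\delta_t+K_t\le0.49\varepsilon_i/c\le\varepsilon_{i+1}$.

**Counting stages.** During phase $i$ we have $\delta_t\le\varepsilon_i$, so it suffices to add up the lengths of the phases with $\varepsilon_i>\varepsilon$. Phase $i$ has length at most
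$$258\kappa_i/\tau_i=O\big(\sqrt{\kappa_i}+\Gamma\kappa_i\sqrt{\varepsilon_i}\big).$$

In case (a), $\Gamma\kappa_i\sqrt{\varepsilon_i}=2\chi\sqrt{\kappa_i}$, and the geometric series $\sum_i\sqrt{\kappa_i}$ is $O(R\sqrt{\lambda/\varepsilon})$.

In cases (b) and (c), $\sum_i\sqrt{\kappa_i}=O(\sqrt\kappa\log(\Delta/\varepsilon))$. In case (c), $\sum_i\kappa\sqrt{\varepsilon_i}=O(\kappa\sqrt\Delta)$. In case (b),
$$\kappa_i\sqrt{\varepsilon_i}=\min\{\kappa\sqrt{\varepsilon_i},\ 4\lambda R^2/\sqrt{\varepsilon_i}\}$$
is the minimum of a decreasing and an increasing geometric sequence, which cross at height $2R\sqrt{\lambda\kappa}$. Thus $\Gamma\sum_i\kappa_i\sqrt{\varepsilon_i}=O(\chi\sqrt\kappa)$. ∎

The same proof with every $\tau_i=1$ gives the bounds $O(\lambda R^2/\varepsilon)$ and $O(\kappa\log(\Delta/\varepsilon))$ for zero initialization.

**Key ingredient of the proof: progress over a window.** We compare the window with one long proximal step from its starting point. The obstacle is that the features change from stage to stage. Their change is controlled mainly by the movement of the network's output, and strong convexity supplies a term that pays for this movement.

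*Proof of Lemma 3.3.* Write $\beta=1-1/\tau$. The hypothesis on $\tau$ gives
$$\frac{\Lambda\sqrt{L\varepsilon}}{\lambda}\le\frac\zeta\tau,\qquad\frac{\Lambda\sqrt{L\varepsilon}}{\sqrt{\lambda\mu}}\le\frac\zeta\tau.\tag{5}$$
Smoothness gives $\|\nabla\ell(F)\|^2\le2L\delta(F)$. Therefore, whenever $\delta(F)\le\varepsilon$,
$$\ell(F+\xi)\le\ell(F)+\sqrt{2L\varepsilon}\,\|\xi\|+\tfrac L2\|\xi\|^2.\tag{6}$$
Set
$$\nu=2\zeta/\tau,\qquad q=1+\nu/k,\qquad c=\nu/(q^k-1).$$
Since $\nu\le q^k-1\le e^\nu-1$, we have $c\in[0.99,1]$. Let $K_{t,j}=\frac\lambda2\|\theta_{t,j}\|^2$ and $h_t=\max_{0\le j\le k}K_{t,j}$.

**Claim 3.4.** *Let $t_0\le t<t_1$ and $E_t\le\varepsilon$. Then stage $t$ is stable, with $\|\theta_{t,j}\|\le1$ and $\|\nabla\ell(X_{t,j})\|\le\sqrt{8L\varepsilon}$ for all $j$. Moreover,*
$$\sqrt{L\varepsilon}\,\|r_{t,j}\|\le\zeta K_{t,j}/\tau,\tag{7}$$
$$E_{t+1}\le E_t-cK_t/\tau,\qquad h_t\le K_t+K_{t+1}+(E_t-E_{t+1})/c.\tag{8}$$

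*Proof of Claim 3.4.* We show by induction on $j$ that
$$\delta(X_{t,j})\le4\varepsilon,\qquad\|\theta_{t,j}\|\le2(1+j/k)\sqrt{\varepsilon/\lambda}.$$
The second bound is at most $1$ by (3). For $j=0$ it follows from $K_t\le2\varepsilon$. Then $\|X_{t,0}-F_t\|\le B\|\theta_{t,0}\|\le\sqrt{2\varepsilon/L}$, and (6) gives the first bound.

Assume both bounds for some $j<k$. Then $\|\nabla\ell(X_{t,j})\|\le\sqrt{8L\varepsilon}$, so
$$\eta\|g_{t,j}\|\le\eta B\sqrt{8L\varepsilon}\le\tfrac2k\sqrt{\varepsilon/\lambda}.$$
This gives the bound on $\theta_{t,j+1}$. Let $e$ be the step taken in $(\theta,\omega)$. By Assumption 3.1,
$$\ell(X_{t,j+1})\le\ell(X_{t,j})+\langle\nabla\varphi_t,e\rangle+\tfrac12\big(LB^2+\Lambda\sqrt{8L\varepsilon}\big)\|e\|^2.$$
The bracket is at most $\lambda\le1/\eta$, by (3) and (5). A projected gradient step satisfies $\langle\nabla\varphi_t,e\rangle\le-\|e\|^2/\eta$. So the loss falls by at least $\|e\|^2/(2\eta)\ge\frac\eta2\|g_{t,j}\|^2$. This proves stability and completes the induction.

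Since $b$ vanishes at $\theta=0$, we have $\|r_{t,j}\|\le\frac\Lambda2\|\theta_{t,j}\|^2$, and (7) follows from (5). Together with (6) and $K_{t,j}\le8\varepsilon$, this gives
$$\ell(F_t+r_{t,j})-\ell(F_t)\le(\sqrt2+4\zeta)\,\zeta K_{t,j}/\tau\le\nu K_{t,j}.$$
Inequality (1) with $u=0$ now yields $K_{t,j+1}\le qK_{t,j}+(\delta_t-\delta_{t+1})/k$. We have $K_{t,0}=\beta^2K_t$ and $q^k\beta\le e^{\nu-1/\tau}\le1$. Iterating therefore gives
$$K_{t,j}\le\beta K_t+\frac{q^j-1}{\nu}(\delta_t-\delta_{t+1}).$$
For $j=k$, this is the first inequality in (8). For general $j$ it gives $h_t\le K_t+\max\{\delta_t-\delta_{t+1},0\}/c$. The second inequality in (8) follows because $\delta_t-\delta_{t+1}\le(E_t-E_{t+1})+cK_{t+1}$. ∎

By induction on $t$, the claim applies to every stage in $[t_0,t_1)$, and $E_t$ is nonincreasing.

**Choosing half of the window.** By (8), $\sum_{t=s}^{s+2\tau-1}K_t\le\tau D$. Hence some $p\in\{s,\dots,s+\tau-1\}$ has $K_p+K_{p+\tau}\le D$. Let $\mathcal I=\{p,\dots,p+\tau-1\}$. Below, "avg" and "rms" denote the mean and the root mean square over $t\in\mathcal I$, and also over $0\le j<k$ when $j$ appears.

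By (8), $\sum_{t\in\mathcal I}h_t\le3\tau D$. With $v=\sqrt{2D/\lambda}$ and $m_t=\max_{0\le j\le k}\|\theta_{t,j}\|$, we obtain
$$\|\theta_p\|,\ \|\theta_{p+\tau}\|,\ \operatorname{rms}\|\theta_t\|,\ \operatorname{rms}\|\theta_{t+1}\|\le v,\qquad\operatorname{rms}m_t\le\sqrt3\,v.\tag{9}$$

**The comparison point.** Let $J=J(F_p,\omega_p)$, and let $u\in\mathcal H$ minimize the strongly convex function
$$\ell(F_p+Ju)+\frac{\lambda}{2\tau^2}\|u\|^2.$$
Put $G=F_p+Ju$ and $P=\ell(F_p)-\ell(G)$. The optimality condition is $J^*\nabla\ell(G)=-\lambda u/\tau^2$. Strong convexity of $\ell$ then gives
$$P\ge\frac\lambda{\tau^2}\|u\|^2+\frac\mu2\|G-F_p\|^2.\tag{10}$$
In particular $\delta(G)\le\varepsilon$ and $G\in\mathcal N$.

**Claim 3.5.** $P\le57D$.

This claim implies the lemma. First, $\delta(G)=E_p-cK_p-P\ge E_{s+2\tau}-58D$. Second, by Assumption 3.1, (10) and (5),
$$\gamma(G,\omega_p)\le\frac{\lambda\|u\|}{\tau^2}+\Lambda\|G-F_p\|\sqrt{2L\varepsilon}\le(1+2\zeta)\frac{\sqrt{\lambda P}}\tau.$$
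Finally, $57(1+2\zeta)^2\le60$.

To prove Claim 3.5, we test (2) against half of the part of $u$ that the window has not yet used. For $p\le t\le p+\tau$, let
$$u_t=\frac12\Big(u-\sum_{i=p}^{t-1}\theta_{i+1}\Big).$$
By (9) and (10),
$$2\|u_t\|\le U:=\|u\|+\tau v\le\frac\tau{\sqrt\lambda}\big(\sqrt P+\sqrt{2D}\big).\tag{11}$$
Define
$$Q=\mu\operatorname{avg}\|F_t-G\|^2,\qquad Z=P+Q+D,\qquad Y=\operatorname{avg}\big(\ell(F_t)-\psi_t(u_t)\big).$$

**Fact 3.6.** $Y\le\frac{19}2D+\frac14P$.

**Fact 3.7.** $Y\ge\frac12P-D+\frac18Q-\frac1{16}Z$.

The two facts give $3P+Q\le169D$, which implies Claim 3.5. It remains to prove them.

*Proof of Fact 3.6.* Expanding the squares in (2) gives
$$\ell(F_t)-\psi_t(u_t)\le(\delta_t+K_t)-(\delta_{t+1}+K_{t+1})+\lambda\langle\theta_{t+1}-\beta\theta_t,u_t\rangle.$$
Sum over $t\in\mathcal I$. The first two terms telescope to at most $E_p-E_{p+\tau}+(1-c)K_p\le D$. Since $u_t=u_{t+1}+\frac12\theta_{t+1}$, the inner product terms sum to
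$$\lambda\langle\theta_{p+\tau},u_{p+\tau}\rangle-\lambda\langle\theta_p,u_p\rangle+\lambda\operatorname{avg}\langle\theta_t,u_t\rangle+\sum_{t\in\mathcal I}K_{t+1}.$$
By (9) and (11), this is at most $\frac32\lambda vU+\tau D$. Dividing by $\tau$ and using (11) again,
$$Y\le2D+\tfrac32\sqrt{2D}\big(\sqrt P+\sqrt{2D}\big)=5D+\tfrac32\sqrt{2DP}\le\tfrac{19}2D+\tfrac14P.\qquad∎$$

*Proof of Fact 3.7.* Let $M_t=\frac12(F_t+G)$, so that $\delta(M_t)\le\varepsilon$. Strong convexity gives
$$\ell(F_t)-\ell(M_t)\ge\tfrac12\big(\ell(F_t)-\ell(G)\big)+\tfrac\mu8\|F_t-G\|^2.$$
Also $\ell(F_t)-\ell(G)=P+\delta_t-\delta_p\ge P-D-K_t$, and $\operatorname{avg}K_t\le D$. Hence
$$\operatorname{avg}\big(\ell(F_t)-\ell(M_t)\big)\ge\tfrac12P-D+\tfrac18Q.$$
It suffices to show that $\operatorname{avg}\big(\psi_t(u_t)-\ell(M_t)\big)\le Z/16$.

Write $F_{t+1}-F_t=\bar J_t\theta_{t+1}$, where $\bar J_t=\int_0^1\partial_\theta b(F_t,a\theta_{t+1},\omega_{t+1})\,da$. Then
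$$F_t-G=\sum_{i=p}^{t-1}(\bar J_i-J)\theta_{i+1}-2Ju_t.$$
Therefore $F_t+J_{t,j}u_t+r_{t,j}=M_t+\xi_{t,j}$, where
$$\xi_{t,j}=(J_{t,j}-J)u_t+\frac12\sum_{i=p}^{t-1}(\bar J_i-J)\theta_{i+1}+r_{t,j}.\tag{12}$$

We now bound the change in the Jacobians. Since $\partial_\omega b=0$ at $\theta=0$, we have $\|\partial_\omega b\|\le\Lambda\|\theta\|$. By Claim 3.4 and (5), the inner weights travel at most
$$k\eta\Lambda m_t\sqrt{8L\varepsilon}\le\sqrt8\,\zeta m_t/\tau$$
during stage $t$. By (9), they travel at most $5\zeta v$ over all of $\mathcal I$. So $\|J_{t,j}-J\|$ and $\|\bar J_t-J\|$ are both at most
$$\alpha_t:=\Lambda\big(\|F_t-G\|+\|G-F_p\|+m_t+5\zeta v\big).$$
Let $\alpha=\operatorname{rms}\alpha_t$. By (9), (10), the bound $\sqrt3+5\zeta\le2$ and Cauchy–Schwarz,
$$\alpha\le\Lambda\Big(\sqrt{Q/\mu}+\sqrt{2P/\mu}+\sqrt{8D/\lambda}\Big)\le\Gamma\sqrt{11\lambda Z/L}.$$
Likewise, (11) gives $U\le\tau\sqrt{3Z/\lambda}$. Hence $\sqrt{L\varepsilon}\,\alpha U\le\sqrt{33}\,\zeta Z\le6\zeta Z$.

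The first term of (12) has root mean square norm at most $\alpha U/2$. By Cauchy–Schwarz, the second has norm at most $\tau\alpha v/2\le\alpha U/2$. For the third, (7) and $h_t\le3\tau D$ give $\sqrt{L\varepsilon}\,\|r_{t,j}\|\le3\zeta D$. Altogether,
$$\sqrt{L\varepsilon}\,\operatorname{rms}\|\xi_{t,j}\|\le9\zeta Z.$$

Both $F_t$ and $G$ lie within $\sqrt{2\varepsilon/\mu}$ of the minimizer of $\ell$, so $Q\le8\varepsilon$. Also $P\le\varepsilon$ and $D\le2\varepsilon$, so $Z\le11\varepsilon$. Applying (6) at $M_t$ gives
$$\operatorname{avg}\big(\psi_t(u_t)-\ell(M_t)\big)\le\Big(9\sqrt2\,\zeta+\frac{81\cdot11}2\zeta^2\Big)Z\le\frac Z{16}.$$
This proves Fact 3.7, and with it Lemma 3.3. ∎

## 4 Accelerated convergence for convex losses and nonsmooth blocks

**Setup.** We now drop Assumption 3.1 and condition (3). We assume instead that blocks are linear in their output weights, so that $b(F,\theta,\omega)=J(F,\omega)\theta$, and that all stages are stable. A single attention or feedforward sublayer has this form. The dependence of a block on its input may be discontinuous, and the loss may be the cross-entropy.

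Here $r_{t,j}=0$, so $\psi_t$ is convex with $\psi_t(0)=\ell(F_t)$. Taking $u=0$ in (2) shows that
$$\delta_t+K_t\le\Delta\quad\text{for all }t.\tag{13}$$
With frozen inner weights, stability is automatic if $\ell$ is $L$-smooth, $\|J(F,\omega)\|\le B$ whenever $\delta(F)\le\Delta$, and $\eta\le1/(LB^2)$. This follows from the descent lemma and (13) by induction on $t$, for any $k$.

**Weak learning for mixtures.** In boosting, the weak learner must succeed on every distribution in a convex class. The analogue here is the following condition, with a target value $\ell^\circ\ge\ell^*$ and constants $R>0$ and $\rho\in(0,1]$.

**(MWL)** For every finitely supported distribution over pairs $(F,\omega)$, where $F$ is a network with $\delta(F)\le\Delta$ and $\omega\in\mathcal W$, some $u$ with $\|u\|\le R$ satisfies
$$\mathbb E\big[\ell(F+J(F,\omega)u)-\ell^\circ\big]\le(1-\rho)\,\mathbb E\big[\ell(F)-\ell^\circ\big].$$

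**Theorem 4.1.** *In the setup above, the following hold.*

*(a) Let $\beta_t=t/(t+3)$. With no weak learning condition, for all $T\ge1$ and $u\in\mathcal H$,*
$$\ell(F_T)\le\sum_{t=0}^{T-1}\frac{3(t+1)(t+2)}{T(T+1)(T+2)}\,\psi_t(u)+\frac{6\lambda\|u\|^2}{T^2}.$$

*(b) With the same schedule, (MWL) implies*
$$\ell(F_T)-\ell^\circ\le\frac{18\Delta+9\lambda R^2}{\rho^2T^2}.$$

*(c) Let $\beta_t=1$, except for a reset $\beta_t=0$ at $t=0$ and whenever $\ell(F_t)-\ell^\circ$ is at most half its value at the previous reset. Under (MWL), for $\varepsilon\in(0,\Delta/2]$, the loss reaches $\ell^\circ+\varepsilon$ within*
$$O\Big(\rho^{-1}\big(R\sqrt{\lambda/\varepsilon}+\log(\Delta/\varepsilon)\big)\Big)$$
*stages.*

The weights in (a) sum to one. So, up to $O(1/T^2)$, the final network is as good as any fixed choice of output weights placed on a random earlier checkpoint. The schedule in (a) and (b) involves no problem constants.

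*Proof.* (a) Let $a_t=3/(t+3)$, so that $\beta_t=1-a_t$. Put
$$A_t=t(t+1)(t+2),\qquad V_t=\tfrac\lambda2\|\theta_t-a_{t-1}u\|^2.$$
Then $A_{t+1}\beta_t=A_t$ and $A_{t+1}a_t=3(t+1)(t+2)$. Direct calculation gives
$$\beta_t\theta_t-a_tu=\beta_t(\theta_t-a_{t-1}u)+a_t\Big(-\frac{2u}{t+2}\Big).$$
Apply (2) at $a_tu$, use convexity of the squared norm on this identity, and multiply by $A_{t+1}$. The result is
$$A_{t+1}\big(\ell(F_{t+1})+V_{t+1}\big)\le A_{t+1}\psi_t(a_tu)+A_tV_t+6\lambda\|u\|^2.\tag{14}$$
Substitute $\psi_t(a_tu)\le\beta_t\ell(F_t)+a_t\psi_t(u)$, sum over $t<T$, and divide by $A_T$. Since $A_0=0$, this proves (a).

(b) The first $T$ stages visit finitely many pairs $(F_t,\omega_{t,j})$. The difference between the two sides of (MWL) is linear in the distribution on these pairs. It is convex and weakly lower semicontinuous in $u$ on the weakly compact ball $\|u\|\le R$. Under these conditions, Sion's minimax theorem [Sio58] lets us exchange the maximum over distributions with the minimum over $u$. Hence a single $u^\circ$ in the ball works for all the visited pairs.

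Put $u=u^\circ/\rho$ and $e_t=\ell(F_t)-\ell^\circ$. By convexity of $\psi_t$,
$$\psi_t(au)-\ell^\circ\le(1-a)e_t\qquad\text{for }0\le a\le\rho,\ t<T.\tag{15}$$

Let $t_0=\lceil3/\rho\rceil-3$. If $T\le t_0$, then $\rho T<3$ and the claim follows from (13). Otherwise, since $a_t\le\rho$ for $t\ge t_0$, (14) and (15) give
$$A_Te_T\le A_{t_0}(e_{t_0}+V_{t_0})+6(T-t_0)\lambda\|u\|^2.$$
By (13), $e_{t_0}+V_{t_0}\le2\Delta+\lambda a_{t_0-1}^2\|u\|^2$. Also $A_{t_0}a_{t_0-1}^2\le9t_0$. Therefore
$$A_Te_T\le2\Delta A_{t_0}+9T\lambda R^2/\rho^2.$$
The claim follows from $A_T\ge T^3$ and $A_{t_0}/A_T\le\big(\frac{t_0+2}{T+2}\big)^2\le9/(\rho T)^2$.

(c) Suppose a reset occurs at stage $s$ with $e_s>\varepsilon$, and that $e_t>e_s/2$ for $s\le t\le s+n$. The derivation of (15) does not depend on the schedule, so it applies with $T=s+n$. Take $a=\rho\min\{1,\sqrt{e_s/(\lambda R^2)}\}$, and sum (2) at the point $au$ over $s\le t<s+n$. The squared distances telescope, and (15) gives
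$$\frac{a\,n\,e_s}2\le e_s-e_{s+n}+\frac\lambda2a^2\|u\|^2\le e_s.$$
So the next reset comes within $1+2/a$ stages. The gap at least halves between resets, and summing over the resets with $e_s>\varepsilon$ proves (c). ∎

The proof uses the stages only through (2). It therefore remains valid if the lower layers are retrained between stages in any way that does not increase the loss.

## 5 Examples and lower bounds

### 5.1 Targets computed by looping a block

Let the residual stream be $(x,z)$, where $x$ is a bounded input and blocks write to the prediction $z$. Start from $z=0$ and use the square loss, with regression function $z^*(x)$. Then $L=\mu=1$ and $\delta(F)=\frac12\|z-z^*\|^2$.

Suppose blocks are linear in $\theta$, and that for each $\omega\in\mathcal W$ some $u$ with $\|u\|\le R_0$ satisfies
$$\|z+f_{u,\omega}(x,z)-z^*(x)\|\le(1-\rho)\|z-z^*(x)\|\quad\text{for all }x,z.\tag{16}$$
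In words, repeating one block, unknown to the learner, contracts toward the target. By convexity,
$$R_0\,\gamma(F,\omega)\ge\ell(F)-\ell(F+J(F,\omega)u)\ge\rho\,\delta(F).$$
So (WL) holds with $R=R_0/\rho$. With frozen inner weights, (MWL) also holds, with $R=R_0$ and $\ell^\circ=\ell^*$.

**Solving linear systems in context.** Let $x=(A,w)$ with $\rho I\preceq A\preceq I$ and $\|w\|\le1$, and let $z^*(x)=A^{-1}w$. Consider the bilinear block
$$f_\theta(x,z)=\theta'w-\theta''Az,\qquad\theta=(\theta',\theta'')\in\mathbb R^2.$$
Condition (16) holds with $u=(1,1)$, and Assumption 3.1 holds with $\Lambda=1$. So Theorems 3.2(a) and 4.1 apply to every distribution of such inputs. Depth is essential here, since a network with $T$ blocks computes $\pi(A)w$ for a polynomial $\pi$ of degree less than $T$.

**Nonparametric regression with trained inner weights.** Let $z$ be scalar, and let $z^*$ be any smooth, compactly supported function. Consider the block
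$$f_{\theta,\omega}(x,z)=\theta'z+g\big(\omega N(x,z)\big),\qquad\theta=(\theta',g)\in\mathbb R\times H^s(\mathbb R^d).$$
Here $H^s$ is the Sobolev space of order $s>d/2+2$, $N$ is the normalization from Section 3, and $\mathcal W$ is a compact convex set of invertible matrices. This is an infinitely wide two-layer block with Fourier features, a trainable input matrix and a linear term. Assumption 3.1 holds because the $H^s$ norm controls the $C^2$ norm.

Let $\phi$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ for $|z|\le3\max|z^*|$. Take $\theta'=-1$, define $g$ by $g(\omega N(x,z))=z^*(x)\phi(z)$, and extend it by zero. Since $N$ is a diffeomorphism onto the open unit ball, $g$ is smooth and compactly supported, with norm bounded uniformly in $\omega$. The left side of (16) is zero where $\phi=1$. Elsewhere it is at most $\max|z^*|\le\frac12|z-z^*(x)|$. So (16) holds with $\rho=\frac12$, and stacking attains $O(1/T^2)$ for every bounded input distribution.

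Now take a finite sample of distinct inputs $x_i$ with labels $z^*(x_i)$. The points $\omega N(x_i,z_i)$ are distinct whatever the predictions $z_i$ are, so $J(F,\omega)J(F,\omega)^*$ is positive definite. By compactness of $\{\delta\le\Delta\}\times\mathcal W$, (PL) holds for some $\kappa$. This $\kappa$ depends on the sample, but $\lambda$ and $\chi$ can be chosen independently of it. Theorem 3.2(b) thus gives $O(\sqrt\kappa\log(\Delta/\varepsilon))$ stages, uniformly over samples.

### 5.2 Lower bounds

**Proposition 5.1.**

*(a) Let $\lambda\ge4$ and $\kappa\in[\lambda/2,\infty]$. There is an instance satisfying Assumption 3.1, (WL), (MWL) and (PL), with $L=\mu=\Lambda=R=\rho=1$ and $B^2=2$, on which zero initialization has*
$$\delta_T\ge\frac{e^{-3T/\kappa}}{2(1+6T/\lambda)}\quad\text{for all }T.$$

*(b) For all $k$ and $T$, there is an instance satisfying (MWL) with $\rho=L=1$, $B^2=8$, $\Delta=\frac12$ and $\ell^\circ=\ell^*$, with the following property. Every rule that initializes each block in the span of the earlier blocks has*
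$$\delta_T\ge\frac{R^2}{2(kT+2)^2}.$$

*(c) Let $\lambda\ge4$. There is an instance satisfying (WL) and all of Assumption 3.1 except the Lipschitz dependence on $F$, on which every schedule $(\beta_t)$ has $\delta_T\ge1/(2+12T/\lambda)$.*

Part (a) shows that zero initialization can require $\Omega(1/\varepsilon)$ stages under (WL), and $\Omega(\kappa\log(1/\varepsilon))$ stages as $\varepsilon\to0$ under both conditions. Part (b) shows that Theorem 4.1(b) is optimal up to a constant for $\rho=1$ and fixed $k$. Part (c) shows that (WL) alone does not imply acceleration.

*Proof.* (a) Use a single example with a scalar stream, $\ell(z)=z^2/2$ and $z_0=1$. Let $f_\theta(z)=\theta'z+\sigma\theta''$, where $\sigma^2=\lambda/(2\kappa)\le1$. The weights $(-1,0)$ give (WL) and (MWL). Since $\gamma^2=z^2(z^2+\sigma^2)$, (PL) holds too.

Zero initialization gives
$$z_{t+1}=z_t\big(1-\eta(z_t^2+\sigma^2)\big)^k\ge z_t\big(1-(z_t^2+\sigma^2)/\lambda\big),$$
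with $0<z_{t+1}<z_t\le1$. For $0\le a\le\frac12$ we have $(1-a)^{-2}\le1+6a$. Hence $z_{t+1}^{-2}\le(1+3/\kappa)z_t^{-2}+6/\lambda$, and so $z_T^{-2}\le e^{3T/\kappa}(1+6T/\lambda)$.

(b) We adapt the classical chain construction of Nemirovski and Nesterov. Take $n=kT+1$ equally likely inputs, and identify predictions isometrically with vectors $z\in\mathbb R^n$. Let $\ell(z)=\frac12\|z-\mathbf e_1\|^2$ and start from $z=0$.

Define $(Aw)_i=w_i-w_{i-1}$, with $w_0=0$. The block with weights $(w,\theta')\in\mathbb R^n\times\mathbb R$ adds $Aw+\theta'z$ to $z$. This is a valid block, because its value on input $i$ depends only on $i$ and $z_i$. Since $\|A\|\le2$, and $\|z\|\le2$ when $\delta\le\Delta$, we may take $B^2=8$. The weights $((1,\dots,1),-1)$ send every $z$ to $\mathbf e_1$, so (MWL) holds with $\rho=1$ and $R^2=n+1$.

Let $\mathcal V_m$ be the span of the first $m$ coordinate vectors. If $z\in A\mathcal V_m$, then $A^\top(z-\mathbf e_1)\in\mathcal V_{m+1}$. By induction, after $m$ gradient steps in total, every $w$ used so far lies in $\mathcal V_m$ and the prediction lies in $A\mathcal V_m$. The coordinates of $Aw$ sum to $w_n$. So after $n-1$ steps the coordinates of $z-\mathbf e_1$ sum to $-1$, and
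$$\delta_T\ge\frac1{2n}\ge\frac{R^2}{2(n+1)^2}.$$

(c) Take the loss and starting point of (a). Let $\mathcal H$ be the space of square-summable families $(\theta(z))_{z\in\mathbb R}$, and let $f_\theta(z)=\theta(z)\,z$. Then $\gamma=z^2$, so (WL) holds with $R=1$. By induction, $z_t$ is strictly decreasing and $\theta_t$ is supported on $\{z_0,\dots,z_{t-1}\}$. The copied block therefore vanishes at $z_t$, and the trajectory is that of (a) with $\sigma=0$. ∎

## 6 Conclusions and Future Work

For smooth nonlinear blocks, a weak learning condition that makes greedy training converge also lets stacking converge at Nesterov's rate. This confirms the explanation proposed in [AAKZ24] for nonlinear networks whose blocks are trained by gradient descent.

Several questions remain. Theorem 3.2 trains only the new block, uses exact gradients, and needs strong convexity in the coordinates that blocks write to. Joint training of all layers, stochastic gradients, and blocks that write to coordinates the loss ignores are not covered by it. We also do not know whether the dependence on $\chi$ can be removed, or whether the additive term in Theorem 3.2(c) is necessary.
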